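# Unbiased Sketches for Linear Value Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The tug-of-war sketch estimates inner products without bias, but it loses this property inside SARSA, where its estimates determine its later updates. We ask whether any small sketch can keep the property, and at what cost. We show that logarithmically many tug-of-war tables, alternately written and read according to a binary clock, reproduce the full-vector value function exactly in expectation, at every step of every fixed trajectory. For SARSA(0) this construction is optimal among all streaming algorithms, up to logarithmic factors. Let $\tau=\alpha T$ be the step-size times the number of steps. Reproducing a value estimate to accuracy $\epsilon$ takes $\tilde\Theta(\tau+\sqrt\tau/\epsilon^2)$ bits, whereas a single tug-of-war table needs $\Omega(\tau/\epsilon^2)$ entries. The least worst-case variance of an unbiased $S$-bit estimator is $(\sqrt\tau/S)\,e^{\tau/S}$, up to logarithmic factors in the prefactor and the exponent.

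## 1 Introduction

Hashing lets a reinforcement learning agent use more features than it can store weights for. Bellemare, Veness and Bowling [2] proposed hashing with the tug-of-war sketch [5], whose inner product estimates are unbiased. They observed that SARSA with this sketch is nevertheless biased, and attributed the bias to the self-referential nature of learning. To measure it, they ran hashed and full-vector SARSA(0) on one fixed trajectory and averaged over hash functions. We study the question this experiment raises: could another sketch make the bias exactly zero, and how much memory does it take to follow the full-vector learner at all?

Existing guarantees do not answer this question. Analyses of LSTD with random projections [8, 11] bound the error of a biased solution. Pan, Azer and White [13] seek to avoid sketching bias and recover the correct fixed point, but they store the full weight vector. Tai et al. [15] confront the same feedback in sketched gradient descent, and approximately recover a regularized optimum with error relative to its $\ell_1$ norm. Randomly sparsifying a linear iteration [12] is unbiased, but its error is again governed by an $\ell_1$ norm, which can grow with the number of features. Zhao et al. [17] prove nearly linear memory lower bounds for solving linear systems from streamed samples.

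Our sketch rests on one rule: a table is never written after it has been read. We enforce the rule with the dyadic decomposition of time used in private counting [4, 6] and adversarially robust sketching [9, 16]. Combined with the linearity of SARSA, this gives exact unbiasedness (Theorem 1). We bound the resulting variance independently of the number of features (Theorem 2). We then show that a single table is polynomially worse (Theorem 3), and that no algorithm, biased or not, is substantially better (Theorems 4 and 5).

## 2 Background

A *trajectory* is a fixed sequence $\phi_0,r_0,\phi_1,\dots,r_{T-1},\phi_T$ of feature vectors $\phi_t=\phi(s_t,a_t)\in\mathbb R^n$ and rewards. If it is generated by a fixed policy, we condition on it. Write $\psi_t:=\phi_t-\gamma\phi_{t+1}$. Starting from $\theta_0=0$, full-vector SARSA($\lambda$) computes

$$\theta_{t+1}=\theta_t+\alpha(r_t-\psi_t\cdot\theta_t)\,e_t,\qquad e_t=\gamma\lambda e_{t-1}+\phi_t,\quad e_{-1}=0.\tag{1}$$

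Its value estimate at a feature vector $u$ is $Q_t(u):=\theta_t\cdot u$.

We write $\|\cdot\|$ for the Euclidean and operator norms. A trajectory is *normalized* if $\|\phi_t\|\le1$, $|r_t|\le1$ and $\|\theta_t\|\le1$ for all $t$. Errors are thus measured on the scale $\|\theta\|\sup\|\phi\|$, as in [2].

Except in Theorem 1, we assume that 1) $\lambda=0$, 2) $\gamma<1$ and $\alpha\le(1-\gamma)/5$, and 3) $\tau:=\alpha T$ exceeds a large absolute constant. The letters $c,C$ denote positive constants that may change between uses. They are absolute except in Corollary 1, where they depend on $\gamma$.

### 2.1 Streaming Estimators

An *$S$-bit estimator* keeps a state in $\{0,1\}^S$, where $S\ge1$. Its next state is any measurable function of the time, the current state, the transition $(\phi_t,r_t,\phi_{t+1})$ and a random string whose storage is free. After $T$ steps it receives a query $u$ with $\|u\|\le1$ and outputs a number $Y$.

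The estimator is *unbiased* if $\mathbb EY=Q_T(u)$. It is *$\epsilon$-accurate* if $\Pr(|Y-Q_T(u)|>\epsilon)\le1/3$. Both properties are required for all normalized trajectories and all queries.

### 2.2 Tug-of-War Hashing

Let $h:\{1,\dots,n\}\to\{1,\dots,m\}$ be drawn from a universal family. Independently, let $\xi:\{1,\dots,n\}\to\{-1,1\}$ be drawn from a four-wise independent family. The *tug-of-war matrix* has entries $H_{ij}=\mathbb I_{[h(j)=i]}\xi(j)$. The method of [2] runs (1) on the features $H\phi_t$, with one fixed $H$.

For fixed $u$ and $v$,

$$u\cdot(H^TH-I)v=\sum_{i<j}(u_iv_j+u_jv_i)\,\xi(i)\xi(j)\,\mathbb I_{[h(i)=h(j)]}.$$

The summands are centered and uncorrelated, which gives the standard bounds

$$\mathbb E\,H^TH=I,\qquad \mathbb E\big[(u\cdot(H^TH-I)v)^2\big]\le\frac2m\|u\|^2\|v\|^2.\tag{2}$$

## 3 Clocked Tug-of-War with Linear Value Function Approximation

The *clocked tug-of-war sketch* keeps $L=\lfloor\log_2T\rfloor+1$ tables $w^{(0)},\dots,w^{(L-1)}\in\mathbb R^m$. They start at zero and have independent tug-of-war matrices $H^{(j)}$. At time $t$, table $j$ is *readable* if bit $j$ of $t$ is one, and *writable* otherwise. The value estimate and update are

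$$\begin{aligned}
\tilde Q_t(u)&:=\textstyle\sum_{j\text{ readable}}w^{(j)}\cdot H^{(j)}u,\\
\tilde\delta_t&\leftarrow r_t+\gamma\tilde Q_t(\phi_{t+1})-\tilde Q_t(\phi_t),\\
w^{(j)}&\leftarrow w^{(j)}+\alpha\tilde\delta_tH^{(j)}e_t\qquad\text{for every writable }j.
\end{aligned}\tag{3}$$

The clock then advances. Each table whose bit falls from one to zero is cleared and given a fresh, independent matrix. For $\lambda>0$ the exact trace $e_t$ must be kept separately. For $\lambda=0$ it is just $\phi_t$.

### 3.1 Bias

For $i\ge1$, let $\ell(i)$ be the largest power of two dividing $i$. Exactly one table becomes readable at time $i$, and we call its matrix $H_i$. This table was written during $[i-\ell(i),i)$ and stays readable during $[i,i+\ell(i))$. Define

$$x_t:=\sum_{s<t}\alpha\tilde\delta_se_s,\qquad \Delta_i:=x_i-x_{i-\ell(i)},\qquad Z_i:=(H_i^TH_i-I)\Delta_i.$$

While readable, the table holds $H_i\Delta_i$.

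Let $\mathcal R(t):=\{i:i\le t<i+\ell(i)\}$, a set of at most $L$ indices. By the binary expansion of $t$, the writing intervals of these indices partition $[0,t)$. Hence $\tilde Q_t(u)=\tilde\theta_t\cdot u$, where

$$\tilde\theta_t=x_t+\sum_{i\in\mathcal R(t)}Z_i.\tag{4}$$

**Theorem 1.** *For every trajectory, all $\alpha,\gamma,\lambda$, every $m\ge1$, every $t\le T$ and every $u$, we have $\mathbb E\,\tilde Q_t(u)=Q_t(u)$.*

*Proof.* Let $\mathcal F_t$ be the $\sigma$-field generated by $H_1,\dots,H_t$. By induction, $\tilde\delta_t$ is $\mathcal F_t$-measurable. So $\Delta_i$ is $\mathcal F_{i-1}$-measurable, and (2) gives $\mathbb E[Z_i\mid\mathcal F_{i-1}]=0$. By (4), $\mathbb E\tilde\theta_t=\mathbb Ex_t$. Therefore

$$\mathbb Ex_{t+1}=\mathbb Ex_t+\alpha(r_t-\psi_t\cdot\mathbb Ex_t)e_t,$$

which is recursion (1). $\square$

### 3.2 Variance

Hashing noise enters later updates and is then hashed again. To control this feedback we need SARSA(0) to be stable along an arbitrary trajectory. The following estimate is in the spirit of Schapire and Warmuth [14]. Let $A_s:=\alpha\phi_s\psi_s^T$ and $M_{t,s}:=(I-A_{t-1})\cdots(I-A_s)$, with $M_{t,t}=I$.

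**Lemma 1.** *Fix a normalized trajectory, a time $t$ and $\|u\|\le1$. Let $p_s:=M_{t,s}^Tu$ and $g_s:=\phi_s\cdot p_{s+1}$. For all $s\le t$,*

$$\|p_s\|^2+\alpha(1-\gamma)\sum_{j=s}^{t-1}g_j^2\le2.$$

*In particular, $\|M_{t,s}\|\le\sqrt2$.*

*Proof.* We have $p_j=p_{j+1}-\alpha g_j\psi_j$ and $\|\psi_j\|\le2$. With $k_j:=\phi_j\cdot p_j$,

$$\begin{aligned}\|p_j\|^2&\le\|p_{j+1}\|^2-2\alpha g_j(g_j-\gamma k_{j+1})+4\alpha^2g_j^2\\&\le\|p_{j+1}\|^2-\alpha(2-\gamma-4\alpha)g_j^2+\alpha\gamma k_{j+1}^2.\end{aligned}$$

For $j<t$ we have $k_j=(1-\alpha\phi_j\cdot\psi_j)g_j$ and $\phi_j\cdot\psi_j\in[-1/4,2]$, so $k_j^2\le(1+\alpha)g_j^2$. Also $k_t^2\le1$. Sum over $j$ and use $2-2\gamma-5\alpha\ge1-\gamma$. $\square$

**Theorem 2.** *On every normalized trajectory, for all $m\ge1$, $t\le T$ and $\|u\|\le1$,*

$$\operatorname{Var}\tilde Q_t(u)\le\frac9m\left(2L+23\sqrt{\frac{\tau}{1-\gamma}}\right)\exp\left(\frac{72\,\tau L}{m}\right).$$

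*Proof.* Let $V_t:=\max\{1,\max_{s\le t}\mathbb E\|x_s\|^2\}$. The $Z_i$ are martingale differences, and $\mathbb E\|\Delta_i\|^2\le4V_i$. By (2),

$$\mathbb E\,Z_iZ_i^T\preceq\frac{9V_i}{m}I.\tag{5}$$

The constant 8 would suffice here, and we reserve the slack for rounding.

We first bound $V_t$. By (1) and (4),

$$x_{t+1}-\theta_{t+1}=(I-A_t)(x_t-\theta_t)-A_t\sum_{i\in\mathcal R(t)}Z_i.$$

Fix $t$ and put $i^+:=\min\{i+\ell(i),t\}$. Unrolling the recursion gives

$$x_t-\theta_t=\sum_{i\le t}B_iZ_i,\qquad B_i:=-\sum_{i\le s<i^+}M_{t,s+1}A_s=M_{t,i}-M_{t,i^+}.\tag{6}$$

The first expression bounds the nuclear norm of $B_i$ by $2\sqrt2\,\alpha(i^+-i)$. The second bounds its operator norm by $2\sqrt2$. Thus $\|B_i\|_F^2\le8\alpha(i^+-i)$. Each time $s$ lies in at most $L$ of the intervals $[i,i^+)$, so

$$\mathbb E\|x_t\|^2=\|\theta_t\|^2+\sum_{i\le t}\mathbb E\|B_iZ_i\|^2\le1+\frac{72\alpha L}m\sum_{s<t}V_s.$$

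By induction, $V_t\le(1+72\alpha L/m)^t\le e^{72\tau L/m}$.

Next, (4) and (6) give

$$\tilde Q_t(u)-Q_t(u)=\sum_{i\in\mathcal R(t)}p_i\cdot Z_i+\sum_{i+\ell(i)\le t}(p_i-p_{i+\ell(i)})\cdot Z_i.$$

The squared norms of the coefficients in the first sum total at most $2L$.

In the second sum, consider the indices with $\ell(i)=\ell$. There are at most $T/(2\ell)$ of them, their intervals $[i,i+\ell)$ are disjoint, and

$$\|p_i-p_{i+\ell}\|^2\le\min\Big\{8,\;4\alpha^2\ell\sum_{i\le s<i+\ell}g_s^2\Big\}.$$

By Lemma 1 they contribute at most $\min\{4T/\ell,\;8\alpha\ell/(1-\gamma)\}$. The sum of this quantity over powers of two is at most $4\sqrt{32\tau/(1-\gamma)}$. Applying (5) completes the proof. $\square$

To compare the sketch with arbitrary estimators, we must count bits.

**Corollary 1.** *Let $\Lambda:=\log(nTS)$. For $S\ge C\Lambda^2$ there is an unbiased $S$-bit estimator with variance at most*

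$$C\Lambda^3\,\frac{\sqrt\tau}{S}\,\exp\left(C\Lambda^3\frac\tau S\right).$$

*For $\epsilon<1$ there is an unbiased, $\epsilon$-accurate estimator with at most $C(\tau+\sqrt\tau/\epsilon^2)\log^3(nT/\epsilon)$ bits.*

*Proof.* After each addition, round the entry $z$ at random to a neighbouring floating-point number. Choose the rounding so that its error has mean zero and magnitude at most $2^{-p}(1+|z|)$, where $2^p\ge T$. Include the rounding coins of table $i$ in $\mathcal F_i$.

The table now holds $H_i\Delta_i+\eta_i$ with $\mathbb E[\eta_i\mid\mathcal F_{i-1},H_i]=0$. So $Z_i$ gains an uncorrelated, conditionally centered term $H_i^T\eta_i$, and Theorem 1 persists.

Step $s$ adds at most $d_s:=\sqrt n\,\|x_{s+1}-x_s\|$ to the magnitude of an entry. Hence $1+|z|\le3(1+\sum_{s<i}d_s)$ while table $i$ is written, and

$$\mathbb E\|H_i^T\eta_i\|^2\le9nT^24^{-p}\,\mathbb E\Big(1+\sum_{s<i}d_s\Big)^2\le81n^2T^44^{-p}V_i.$$

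This is at most $V_i/m$ for some $p=O(\log(nmT))$, so (5) and Theorem 2 also persist.

One plus the largest entry magnitude grows by a factor of at most $CLn$ per step, so exponents need $O(\log(nT))$ bits. The tables therefore occupy $O(mL\log(nmT))$ bits. The first claim follows by taking $m$ as large as possible. For the second, take $m=\lceil C(\tau L+(\sqrt\tau+L)/\epsilon^2)\rceil$ and apply Chebyshev's inequality. $\square$

Estimating one inner product has variance of order $1/m$. Theorem 2 exceeds this by a factor $\sqrt\tau$ and by an exponential. The next section shows that both are necessary.

## 4 Lower Bounds

We build all our hard trajectories from one operation. For a unit vector $u$ and $|r|\le1$, the *move* $(u,r)$ is

$$\theta\leftarrow\theta+\tfrac12(r-u\cdot\theta)u.$$

To realize it, let $J=\lceil1/\alpha\rceil$ and choose $\beta\in(0,1]$ with $(1-\alpha\beta^2)^J=1/2$. Repeat $J$ times the transition $0\to\beta u$ with reward $0$, followed by $\beta u\to0$ with reward $\beta r$. Each repetition moves $\theta$ along $u$ and multiplies $r-u\cdot\theta$ by $1-\alpha\beta^2$.

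A move takes at most $3/\alpha$ steps, so any sequence of at most $\tau/3$ moves fits in a trajectory, padded with zero features. Such a trajectory is generated by a finite deterministic MDP.

Moves with reward zero are linear contractions. Many slowly turning contractions can carry a vector with little loss, an idea familiar from the quantum Zeno effect [1].

**Lemma 2.** *For each integer $k\ge1$ there is $\kappa\in(0,1]$ with $\kappa^2\ge1-1/(2k)$ and the following property. For any orthonormal $a,b$, some sequence of at most $Ck$ zero-reward moves, with directions in $\operatorname{span}(a,b)$, has a product $D$ with $Da=\kappa b$.*

*Proof.* Let $v,v^\perp$ be an orthonormal basis of the plane. The move in direction $v\sin\omega-v^\perp\cos\omega$ sends $v$ to

$$(1-\tfrac12\sin^2\omega)\,v+\tfrac12\sin\omega\cos\omega\,v^\perp.$$

It turns $v$ by $\omega/2+O(\omega^3)$ and multiplies its squared length by $1-\frac34\sin^2\omega$. For large $q$, choose $\omega=O(1/q)$ so that the turn is exactly $\pi/(2q)$. After $q$ such moves, $\kappa^2\ge1-O(1/q)$. Take $q=Ck$. $\square$

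We call this sequence a *$k$-drag* from $a$ to $b$. Note that $\kappa^{2k}\ge1/2$, that $D$ fixes the orthogonal complement of the plane, and that the reversed sequence has product $D^T$.

### 4.1 A Single Table

We begin with the method of [2]. With a fixed hash function, the same collision error recurs on every pass through a cycle of states, and its effects accumulate.

**Theorem 3.** *Let $m\ge C$ and $n\ge Cm$, and let $h$ and $\xi$ be fully random. There are a normalized trajectory and a unit query on which single-table tug-of-war SARSA(0) differs from $Q_T$ by at least $c\min\{1,\sqrt{\tau/m}\}$, with probability at least $3/4$.*

*Proof.* Let $a,b,f$ be unit vectors spread uniformly over three disjoint sets of $\lfloor n/3\rfloor$ coordinates. Let $k=\lfloor c_0\min\{\tau,m\}\rfloor\ge8$ for a small constant $c_0$. Put $b'=b\cos\omega+f\sin\omega$, where $\omega$ is acute and $1-\cos\omega=4/k$. Repeat $k$ times the four moves

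$$(b,0),\quad(a,1),\quad(b',0),\quad(a,-\tfrac12).$$

After these moves the full weights are $0,\ a/2,\ a/2,\ 0$ respectively. The trajectory is therefore normalized, and $\theta_T=0$. We query $f$.

Work in the coordinates $(a,b,f)$. Let $G=I+\Gamma$ be the Gram matrix of $Ha,Hb,Hf$, and let $y_t\in\mathbb R^3$ list the hashed value estimates at $a,b,f$. Every nonzero feature is followed by a zero feature, so $y_{t+1}=y_t+\alpha G\phi_t(r_t-\phi_t\cdot y_t)$. Thus $d_t:=y_t-G\theta_t$ satisfies

$$d_{t+1}=d_t+\alpha G\phi_t(\zeta_t-\phi_t\cdot d_t),\qquad\zeta_t:=-\phi_t\cdot\Gamma\theta_t.$$

The final error is $f\cdot d_T$. Let $d'_t$ solve the same recursion from zero, with the same $\zeta_t$ and with $G$ replaced by $I$.

*The main term.* Put $\chi:=b'\cdot\Gamma a$. In each period, the component of $d'$ in $\operatorname{span}(b,f)$ undergoes the moves $(b,0)$ and $(b',-\chi/2)$. Their common fixed point is $d^*=-\chi f/(2\sin\omega)$. If $v,v',v''$ are the successive deviations from $d^*$ in a period, then

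$$\|v\|^2-\|v''\|^2\ge\tfrac34\big[(b\cdot v')^2+(b'\cdot v')^2\big]\ge\tfrac34(1-\cos\omega)\|v''\|^2.$$

Since $(1+3/k)^k\ge4$, the final deviation is at most $\|d^*\|/2$. Using $\sin^2\omega\le8/k$, we obtain $|f\cdot d'_T|\ge|\chi|\sqrt k/12$.

*The remainder.* Let $\varrho_t:=\zeta_t-\phi_t\cdot d'_t$. Expanding the square gives

$$\|d'_{t+1}\|^2\le\|d'_t\|^2+\alpha\zeta_t^2-\alpha(1-\alpha)\varrho_t^2.$$

At most $5k/\alpha$ features are nonzero, and $|\zeta_t|\le\|\Gamma\|$. Summing and applying Cauchy–Schwarz yields $\alpha\sum_t|\varrho_t|\le Ck\|\Gamma\|$. Moreover,

$$d_{t+1}-d'_{t+1}=(I-\alpha G\phi_t\phi_t^T)(d_t-d'_t)+\alpha\varrho_t\Gamma\phi_t.$$

When $\|\Gamma\|\le1/2$, the matrix here is a contraction for the norm $\|G^{-1/2}\,\cdot\,\|$. Hence $\|d_T-d'_T\|\le Ck\|\Gamma\|^2$.

*The probability.* By (2), $\mathbb E\|\Gamma\|_F^2\le18/m$. So with probability at least $0.95$ we have $\|\Gamma\|\le20/\sqrt m\le1/2$, which implies $\|Hb'\|^2\ge1/2$.

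Condition on any value of $Hb'$ with $\|Hb'\|^2\ge1/2$. Then $\chi=Hb'\cdot Ha$ is a sum of $\lfloor n/3\rfloor$ independent, identically distributed, centered terms with total variance $\|Hb'\|^2/m$. The Berry–Esseen theorem bounds the conditional probability of $|\chi|<0.1/\sqrt m$ by $0.12+C\sqrt{m/n}$.

With probability at least $3/4$, the error is therefore at least $\sqrt{k/m}/120-Ck/m$. Choosing $c_0$ small proves the claim. $\square$

For small $\epsilon$, such a table is thus $\epsilon$-accurate only if $m\ge c\tau/\epsilon^2$, even with exact arithmetic.

### 4.2 Arbitrary Estimators

We now show that both terms of $\tau+\sqrt\tau/\epsilon^2$ are needed by every estimator.

#### 4.2.1 The Cost of Accuracy

**Lemma 3** (Chakrabarti and Regev [3]). *Suppose Alice holds $x\in\{-1,1\}^d$ and Bob holds $y\in\{-1,1\}^d$, with $|x\cdot y|\ge\sqrt d$. Any public-coin protocol that finds the sign of $x\cdot y$ with probability at least $2/3$ on all such inputs communicates $\Omega(d)$ bits, regardless of the number of rounds.*

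We use drags to make SARSA(0) add up about $\sqrt\tau$ inner products in a single weight.

**Theorem 4.** *If $\epsilon\le c$ and $n\ge C\tau/\epsilon^2$, every $\epsilon$-accurate estimator has $S\ge c\sqrt\tau/\epsilon^2$.*

*Proof.* Let $k=2\lfloor c_0\sqrt\tau\rfloor$ for a small constant $c_0$. Let $N=\lfloor k/(50\epsilon)^2\rfloor$ and $g=\sqrt{k/N}$, so that $50\epsilon\le g\le100\epsilon$. Since $\tau$ is large and $\epsilon$ is small, we may assume $1/k+g^2\le10^{-4}$. We solve the problem of Lemma 3 with $d=kN$. Writing $s:=x\cdot y/N$, the promise is $|s|\ge g$.

*Preparation.* The players first compare $400k^2$ random coordinates. By Chebyshev's inequality, this estimates $s$ with error below $1/2$, with probability at least $0.99$. If the estimate has magnitude at least $1/2$, they output its sign. It remains to handle $|s|\le1$.

They split the coordinates at random into $k$ blocks of size $N$. Let $a_i$ and $b_i$ be the restrictions of $x/\sqrt N$ and $y/\sqrt N$ to block $i$. These are unit vectors. Put $\rho_i=a_i\cdot b_i$ and $P_i=\rho_1+\dots+\rho_i$, so $P_k=s$.

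Sampling without replacement gives $\mathbb E\sum_i\rho_i^2\le1/k+g^2$ and $\operatorname{Var}P_i\le i/N$. It also makes $(P_i-is/k)/(k-i)$ a martingale for $i<k$. Doob's inequality for $i\le k/2$, and symmetry for the other half, give $\mathbb E\max_i(P_i-is/k)^2\le16g^2$. So with probability at least $0.98$,

$$\sum_i\rho_i^2\le0.01,\qquad\max_i|P_i|\le|s|+40g\le\min\{2,41|s|\}.\tag{7}$$

*The trajectory.* Let $f$ be an extra coordinate vector. Take $\kappa$ from Lemma 2, and put $R=1/12$ and $R_i=R\kappa^{2i-1}$. Round $i=1,\dots,k$ has four parts:

1. Bob supplies a $k$-drag from $f$ to $b_i$, with product $D_i$.
2. Alice supplies the move $(a_i,2R_i)$.
3. Bob supplies the reversed drag, with product $D_i^T$.
4. Alice supplies the move $(a_i,-R_i)$.

There are $O(k^2)$ moves, which is at most $\tau/3$ for small $c_0$.

Round $i$ acts only on $f$ and block $i$, and that block starts at zero. Let $z_i$ be the weight on $f$ after round $i$. After part 2, the affected component of $\theta$ is

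$$\kappa z_{i-1}b_i+R'_ia_i,\qquad R'_i:=R_i-\kappa z_{i-1}\rho_i/2.$$

The matrix $D_i^T$ fixes $a_i-\rho_ib_i$. Also $D_i^Tb_i=\kappa f+\nu_ib_i$ with $\nu_i^2\le1-\kappa^2\le1/k$. Hence $z_i=\kappa(\kappa z_{i-1}+R'_i\rho_i)$. In terms of $v_i:=z_i/(R\kappa^{2i})$, this reads

$$v_i=(1-\rho_i^2/2)\,v_{i-1}+\rho_i,\qquad v_0=0.$$

Under (7), $|v_i-P_i|\le0.005\max_j|v_j|$. It follows that $\max_j|v_j|\le2\max_j|P_j|\le4$ and $|v_k-s|\le0.41|s|$. Thus $Q_T(f)=z_k$ has the sign of $s$, and $|z_k|\ge Rg/4>\epsilon$.

*Normalization.* After part 3, block $i$ holds $R_ia_i+o_i$, where

$$o_i=-\tfrac12\kappa z_{i-1}\rho_ia_i+\big(\nu_i(\kappa z_{i-1}+R'_i\rho_i)-R'_i\rho_i\big)b_i.$$

Part 4 leaves $(I-\frac12a_ia_i^T)o_i$ there. Under (7) we have $|z_{i-1}|\le4R$ and $|R'_i|\le3R$, so $\|o_i\|\le7R(|\rho_i|+k^{-1/2})$. Completed blocks therefore have total squared norm at most $99R^2$.

The component affected by the current round has norm at most $6R$ throughout. Indeed, it starts with norm at most $4R$ and undergoes only contractions and two shifts of length at most $R$. Hence $\|\theta_t\|^2\le135R^2<1$.

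*The protocol.* The players run a constant number of independent copies of the estimator, passing the states to each other after each part. They output the sign of the median answer to the query $f$. This succeeds with probability above $2/3$ and costs $O(kS+k^2)$ bits. Lemma 3 gives $S\ge cN-Ck$, which proves the claim for small $\epsilon$. $\square$

#### 4.2.2 The Cost of a Long Trajectory

Our last construction passes a vector through a sequence of random rotations. Each rotation destroys a fixed fraction of what a small memory knows about the vector. We measure this knowledge using spherical harmonics and hypercontractivity, as Klartag and Regev [10] did for a two-party problem.

**Lemma 4** (Ellis et al. [7], Theorem 2.4). *If $F$ is a polynomial of degree $\ell\le cN$ in the entries of a Haar-random $U\in SO(N)$, then $\|F\|_{L^q}\le(C\sqrt q)^\ell\|F\|_{L^2}$ for all $q\ge2$.*

For $N\ge3$, let $\mathcal H_\ell$ be the space of degree-$\ell$ spherical harmonics on the unit sphere of $\mathbb R^N$, with the inner product of the uniform probability measure. It carries an absolutely irreducible orthogonal representation $\pi_\ell$ of $SO(N)$. Its dimension $d_\ell$ increases with $\ell$ and satisfies $\binom N\ell\le d_\ell\le N^\ell$. Let $K_\ell(x)\in\mathcal H_\ell$ represent evaluation at $x$. Then $\|K_\ell(x)\|^2=d_\ell$ and $K_\ell(Ux)=\pi_\ell(U)K_\ell(x)$.

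Let $X_0$ be a fixed unit vector and $X_i=U_iX_{i-1}$, where the $U_i$ are independent and Haar-random. Let $\sigma_0$ be fixed, and let $\sigma_i\in\{0,1\}^S$ be a function of $(\sigma_{i-1},U_i)$. Define

$$W_{i,\ell}:=\mathbb E\big\|\mathbb E[K_\ell(X_i)\mid\sigma_i]\big\|^2.$$

**Lemma 5.** *There is an absolute integer constant $B\ge3$ such that, if $N\ge BS$, then for all $i,\ell\ge1$,*

$$W_{i,\ell}\le(BS/N)^{\min\{\ell,S\}}\,W_{i-1,\ell}.$$

*Proof.* Put $\mu=\mathbb E[K_\ell(X_{i-1})\mid\sigma_{i-1}]$ and $\mu'=\mathbb E[K_\ell(X_i)\mid\sigma_i]$. Since $U_i$ is independent of $(X_{i-1},\sigma_{i-1})$, we have $\mu'=\mathbb E[\pi_\ell(U_i)\mu\mid\sigma_i]$.

The nonzero values of $\mu'$ have at most $2^S$ unit directions $f_j$. Applying Cauchy–Schwarz to $\mathbb E\|\mu'\|^2=\mathbb E\langle\mu',\pi_\ell(U_i)\mu\rangle$ gives

$$W_{i,\ell}\le\mathbb E\max_j\langle f_j,\pi_\ell(U_i)\mu\rangle^2.$$

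Condition on $\mu$, and bound the maximum using the sum of $q$-th powers. For any $q\ge2$,

$$W_{i,\ell}\le W_{i-1,\ell}\cdot2^{2S/q}\sup_{\|f\|=\|f'\|=1}\big\|\langle f,\pi_\ell(U)f'\rangle\big\|_{L^q}^2.$$

Each function in the supremum is a polynomial of degree $\ell$ in $U$. By Schur orthogonality, its squared $L^2$ norm is $1/d_\ell$.

For $\ell\le S$, take $q=2S/\ell$. Lemma 4 applies when $B$ is large, and the factor multiplying $W_{i-1,\ell}$ is at most $2^\ell(CS/\ell)^\ell(\ell/N)^\ell$. For $\ell>S$, take $q=2$. The factor is then at most $2^S/d_S\le(2S/N)^S$. $\square$

**Theorem 5.** *(a) If $\epsilon\le1/4$ and $n\ge C\tau$, every $\epsilon$-accurate estimator has $S\ge c\tau/\log^2\tau$.*

*(b) If $n\ge C\tau S$, every unbiased $S$-bit estimator has, on some normalized trajectory and query, variance at least*

$$\frac cS\max\big\{\sqrt\tau,\;e^{c\tau/S}\big\}.$$

*Proof.* Take disjoint coordinate blocks $E_0,\dots,E_k$, each identified with $\mathbb R^N$. One move places $X_0/2$ in $E_0$. In round $i$, drag each basis vector $a$ of $E_{i-1}$ to $U_ia\in E_i$.

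These $N$ drags act in orthogonal planes, so the round sends $v\in E_{i-1}$ to $\kappa U_iv\in E_i$. The trajectory is normalized, and $\theta_T=\frac12\kappa^kX_k\in E_k$. Once the estimator's random string is fixed, its states $\sigma_i$ after the rounds have the form required by Lemma 5.

(a) Use $k$-drags with $k=\lceil\log_2\tau\rceil+10$ and $N=\lfloor c_0\tau/k^2\rfloor$. The $O(Nk^2)$ moves fit for small $c_0$. Suppose that $N\ge2BS$, and fix the random string.

For $i\ge1$, $X_i$ is uniform, so its density given $\sigma_i=\sigma$ is at most $1/\Pr(\sigma_i=\sigma)$. By Parseval's identity, $\sum_{\ell\ge1}W_{i,\ell}$ is the $\chi^2$-divergence of the law of $(\sigma_i,X_i)$ from the product of its marginals. The density bound shows that this divergence is at most $2^S$.

Apply Lemma 5 from round 0 when $\ell\le S$, and from round 1 when $\ell>S$:

$$\sum_{\ell\ge1}W_{k,\ell}\le\sum_{\ell=1}^S(N2^{-k})^\ell+2^S\,2^{-(k-1)S}<0.01.$$

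So $(\sigma_k,X_k)$ and $(\sigma_k,-X_k)$ are both within total variation distance $0.05$ of the same product law. The probabilities of a positive answer to the queries $X_k$ and $-X_k$ thus differ by at most $0.1$. This remains true after averaging over the random string.

The correct answers are $\pm\kappa^k/2$, and $\kappa^k/2>1/4$. Accuracy therefore requires a difference of at least $1/3$. This contradiction shows that $S>N/(2B)$.

(b) First suppose $S\le c_0\tau$. Use $1$-drags, so that $\kappa^2\ge1/2$, with $N=8BS$ and $k=\lfloor c_0\tau/S\rfloor\ge1$. The $O(Nk)$ moves fit for small $c_0$.

Query an independent uniform unit vector $u\in E_k$. Let $\mu$ be the conditional mean of $X_k$ given $\sigma_k$ and the random string. Lemma 5 with $\ell=1$ gives $\mathbb E\|\mu\|^2\le8^{-k}$. By unbiasedness,

$$\frac{\kappa^k}{2N}=\mathbb E[Y\,(u\cdot X_k)]=\mathbb E[Y\,(u\cdot\mu)]\le\sqrt{\mathbb EY^2}\,\sqrt{8^{-k}/N},$$

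where we may assume $\mathbb EY^2<\infty$. The correct answer has mean square $\kappa^{2k}/(4N)$. Averaged over trajectories and queries, the variance is therefore at least

$$\frac{(8^k-1)\kappa^{2k}}{4N}\ge\frac{2^k}{4N}\ge\frac cS\,e^{c\tau/S}.$$

Next suppose $S\ge C\sqrt\tau$. Apply Theorem 4 with $\epsilon^2=c_1\sqrt\tau/S$ for a small constant $c_1$. The estimator cannot be $\epsilon$-accurate, so by Chebyshev's inequality its variance is at least $\epsilon^2/3$ on some input.

Finally, the exponential bound implies the other when $S<C\sqrt\tau$. When $S>c_0\tau$, the bound $c\sqrt\tau/S$ implies the exponential one. $\square$

Theorems 4 and 5(a) match the memory bound of Corollary 1. To compare the variance bounds, note that $\max\{\sqrt\tau,e^x\}\ge\sqrt\tau\,e^{x/\log\tau-1}$ for $x\ge0$, as one sees by considering $x\le\log\tau$ and $x>\log\tau$ separately. Thus for $S\ge C\Lambda^2$ and $n\ge C\tau S$, the least worst-case variance $v^*$ of an unbiased $S$-bit estimator satisfies

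$$c\,\frac{\sqrt\tau}S\exp\left(\frac{c\,\tau}{S\log\tau}\right)\le v^*\le C\Lambda^3\,\frac{\sqrt\tau}S\exp\left(\frac{C\Lambda^3\tau}S\right).$$

## 5 Conclusion

Feedback does not force a sketched value function to be biased: scheduling reads and writes with a binary clock removes the bias exactly. For SARSA(0), the clocked sketch is within logarithmic factors of the smallest accurate estimator of any kind, and it needs polynomially less memory than a single table. With much less than $\alpha T$ memory, every unbiased estimator has exponentially large variance. In that regime, bias is the price of keeping the error bounded.

These results concern the worst case over fixed trajectories and queries. Our lower bounds do not exclude smaller sketches for rapidly mixing chains, or for error averaged over the stationary distribution. We have also left open the variance for $\lambda>0$, and control problems in which the sketch influences the trajectory.
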